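# The oracle complexity of primal separation for 0/1 polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal separation oracle for a 0/1 polytope $P\subseteq\mathbb R^n$ looks for a violated valid inequality among those that are tight at a given vertex. Eisenbrand, Rinaldi and Ventura proved that such an oracle, like a standard separation oracle, suffices to optimize over $P$ in polynomial time. We ask whether the two oracles also need the same number of calls.

They do not. It is known that $O(n\log n)$ calls to a standard oracle suffice. We prove that a deterministic algorithm needs $\Omega(n^2/\log n)$ calls to a primal oracle in the worst case, and that $O(n^2\log n)$ calls are enough. The same lower bound holds for answering a single standard separation query. In these statements only oracle calls are counted, and the oracle is free to return any inequality that meets its specification.

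## 1. Introduction

Let $\bar x$ be a vertex of a 0/1 polytope $P$ and let $x^*$ be another point. A *primal cutting plane* is a valid inequality for $P$ which $\bar x$ satisfies with equality and which $x^*$ violates. Padberg and Hong [15] used such inequalities to prove the optimality of traveling salesman tours. The problem of finding one, called *primal separation*, reduces to standard separation [14].

Eisenbrand, Rinaldi and Ventura [5] proved the converse for 0/1 polytopes. They reduced augmentation to primal separation and then applied the equivalence of augmentation and optimization, see [17]. They also gave primal separation algorithms for several classes of inequalities; further ones appear in [4, 11]. The algorithms in [5] are simpler than their standard counterparts, but no asymptotic difference between the two kinds of separation is shown there.

A simpler oracle is a gain only if one does not have to call it much more often. This leads to a question that does not seem to have been studied.

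*How many primal separation calls are needed to optimize over a 0/1 polytope?*

For standard separation, $O(n\log n)$ calls suffice by a result of Jiang [9]. We show that the primal oracle is weaker by a factor of $n$, up to logarithmic terms.

**Theorem 1.** *Consider the problem of maximizing a given integral linear function over a 0/1 polytope $P\subseteq\mathbb R^n$, which is presented by one vertex and a primal separation oracle.*

*(a) There is a deterministic algorithm that makes $O(n^2\log n)$ oracle calls.*

*(b) Every deterministic algorithm makes $\Omega(n^2/\log n)$ oracle calls in the worst case.*

Part (b) is the main result. Its proof also compares the two oracles directly.

**Theorem 2.** *With $P$ presented as in Theorem 1, every deterministic algorithm that decides whether $(\frac12,\dots,\frac12)\in P$ makes $\Omega(n^2/\log n)$ oracle calls in the worst case.*

Only oracle calls are counted, and the algorithm in (a) is not claimed to run in polynomial time. As in [5], the oracle may return any primal cutting plane, not necessarily a facet. The lower bounds hold even if the algorithm may also use its calls to test 0/1 points for feasibility. The objective vector and the inequalities in their proof have polynomial encoding length.

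Quadratic or nearly quadratic lower bounds were recently obtained for convex optimization with binary first-order queries [1], function values [10] and membership queries [19]. Those oracles do not return a normal vector. A primal oracle does, and its weakness lies in its other answer. When it finds no cutting plane, it confirms a feasible direction but says nothing about how far one can move.

We exploit this with a resisting oracle in the sense of Nemirovski and Yudin [13]. The oracle works in phases of $\Omega(n)$ calls. Within a phase it confirms only those directions that can be justified in very many ways, so it does not have to concede any new vertex. At the end of the phase it concedes some vertices, but these shrink the optimality gap by at most a constant factor. This is possible because, for each conceded vertex $u$ and each much better candidate $w$, there are two mediocre candidates $p,q$ with $u+w=p+q$. The main work is to preserve this property through $\Omega(n/\log n)$ phases.

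Section 3 fixes the model and Section 4 proves the upper bound. Section 5 contains the discrepancy estimate that supplies the points $p$ and $q$. The lower bounds are proved in Section 6.

## 2. Preliminaries and notation

A *0/1 polytope* is the convex hull of a subset of $\{0,1\}^n$. The all-ones vector is denoted by $\mathbf 1$. For a finite set $X$ and $u\in X$, let
$$C(u,X)=u+\operatorname{cone}\{x-u \mid x\in X\}.$$
By Farkas' lemma, $x^*\notin C(u,X)$ if and only if some valid inequality for $\operatorname{conv}X$ is tight at $u$ and violated by $x^*$. If $X\subseteq\{0,1\}^n$, then by Cramer's rule this inequality can be chosen with an integral normal vector whose entries have absolute value at most $n!$.

Let $R$ be a $d$-dimensional polytope with integral vertices. Measure volume in its affine hull so that a fundamental cell of the lattice of integer points has volume 1. The *normalized volume* $V(R)$ is $d!$ times the volume of $R$. It is a positive integer. The normalized volume of a pyramid over $R$ with an integral apex is a positive integer multiple of $V(R)$.

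We use Grünbaum's theorem [7]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

## 3. Optimization, separation, and oracle calls

We compare the following two oracles.

> **STANDARD SEPARATION** for a convex set $Q$
> On input $x^*$, confirm that $x^*\in Q$, or return a valid inequality for $Q$ that $x^*$ violates.

> **PRIMAL SEPARATION** for $P=\operatorname{conv}X$, where $X\subseteq\{0,1\}^n$
> On input $\bar x\in\{0,1\}^n$ and $x^*$, report that $\bar x\notin P$ if this is the case. Otherwise confirm that $x^*\in C(\bar x,X)$, or return a primal cutting plane.

In [5] the point $\bar x$ is required to lie in $P$. Dropping this requirement gives the algorithm a feasibility test and only strengthens the lower bounds. The algorithm of Section 4 does not use this test. An algorithm has to be correct for every polytope and every oracle for it, and we may assume that it never repeats a query.

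The next lemma is essentially a special case of Jiang's theorem [9]. We include a short proof of the form that we need.

**Lemma 1.** *Let $c^Tx$ take distinct values on $\{0,1\}^n$. Let $Q\subseteq\mathbb R^n$ be a convex set which is either empty or has a 0/1 point that maximizes $c^Tx$ over $Q$. With $O(n\log n)$ standard separation calls one can find this point or conclude that $Q$ is empty.*

*Proof.* We maintain a set $Y$ of candidates, initially $\{0,1\}^n$. While $|Y|\ge2$, query the centroid $y$ of $\operatorname{conv}Y$. If the oracle returns an inequality, discard the candidates that violate it. Otherwise discard those with $c^Tx<c^Ty$. The maximizer is never discarded.

Suppose that the new set $Y'$ is nonempty. If it has the same dimension as $Y$, then Grünbaum's theorem gives
$$V(\operatorname{conv}Y')\le(1-1/e)\,V(\operatorname{conv}Y).$$
If the dimension drops, then $V(\operatorname{conv}Y')\le V(\operatorname{conv}Y)$. Indeed, $\operatorname{conv}Y$ contains an iterated pyramid over $\operatorname{conv}Y'$ which has its apexes in $Y$ and the same dimension as $Y$.

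The normalized volume starts at $n!$ and the dimension drops at most $n$ times. Hence at most one candidate is left after $O(n\log n)$ calls. One more call decides whether it lies in $Q$. □

Replacing $c\in\mathbb Z^n$ by $2^nc+(1,2,\dots,2^{n-1})$ makes the values on $\{0,1\}^n$ distinct and preserves all strict comparisons. Thus $O(n\log n)$ standard separation calls suffice to optimize over a 0/1 polytope.

## 4. Reducing optimization to primal separation

We release one coordinate at a time. The resulting sequence of vertices is familiar from Naddef's bound on the diameter of 0/1 polytopes [12] and from the ordered shadow rule of Black, De Loera, Kafer and Sanità [2].

*Proof of Theorem 1(a).* Assume that $c^Tx$ takes distinct values on $\{0,1\}^n$. Let $X$ be the vertex set of $P$ and let $x^0$ be the given vertex. Put
$$X_k=\{x\in X\mid x_j=x^0_j\text{ for all }j>k\}$$
and let $x^k$ be the best point of $X_k$. Then $x^n$ is optimal. It suffices to compute $x^k$ from $u=x^{k-1}$ with $O(n\log n)$ calls.

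Consider
$$Q=\{x\in C(u,X)\mid x_k=1-u_k,\ x_j=u_j\text{ for all }j>k\}.$$
One primal separation call at $u$, together with the explicit equations, answers a standard separation query for $Q$.

Write $x\in Q$ as $u+\sum_{y\in X}\lambda_y(y-u)$ with $\lambda\ge0$. For a fixed $j$, all nonzero differences $y_j-u_j$ are equal. Therefore $\lambda$ is supported on $X_k$, and its entries on $X_k\setminus X_{k-1}$ sum to 1. The points $y\in X_{k-1}$ satisfy $c^T(y-u)\le0$. It follows that
$$c^Tx\le\max\{c^Ty\mid y\in X_k\setminus X_{k-1}\}.$$
Moreover $X_k\setminus X_{k-1}\subseteq Q$. So either $Q$ is empty and $x^k=u$, or the best point of $X_k\setminus X_{k-1}$ maximizes $c^Tx$ over $Q$. Lemma 1 finds this point, and we compare it with $u$. □

## 5. Splitting a pair of vertices

From now on we use the cube $\{-1,1\}^n$, which is the image of $\{0,1\}^n$ under $x\mapsto2x-\mathbf 1$. We assume throughout that $n$ is sufficiently large, and we do not try to optimize constants.

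For $S\subseteq\{1,\dots,n\}$, let $\Xi_S$ be the set of vectors with entries $\pm1$ on $S$ and $0$ elsewhere. Suppose that two vertices $u,w$ of the cube differ exactly on $S$, and let $z=(u+w)/2$. Then every $\xi\in\Xi_S$ gives two vertices $p=z+\xi$ and $q=z-\xi$ with $p+q=u+w$. We need many $\xi$ for which $p$ and $q$ behave almost like $z$, both for the objective and for a sum of exponentials.

The parameters are
$$\kappa=2^{-64},\quad \Theta=(\cos\kappa)^{-n/40},\quad \gamma=\Theta^{-1/3},\quad \beta=\frac{40\ln n}{n},\quad \tau=\Big(32+\frac1\kappa\Big)\beta^2n .$$
Notice that $\Theta$ grows exponentially and that $\Theta\le2^{n/40}$. Thus $\gamma$ is exponentially small, while $\tau$ is a constant multiple of $(\ln n)^2/n$.

### 5.1. The objective vector

We use a vector that has no good simultaneous Diophantine approximation. Rothvoß and Sanità [16] used random vectors with a property of this kind to bound the Chvátal rank from below.

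**Lemma 2.** *There is a vector $c\in[0,1]^n$ with $4^nc\in\mathbb Z^n$ such that, for every real $\theta$ with $1\le|\theta|\le2^n$, fewer than $n/20$ indices $j$ satisfy $\operatorname{dist}(\theta c_j,\pi\mathbb Z)\le2\kappa$.*

*Proof.* Choose the $c_j$ independently and uniformly in $[0,1]$. For a fixed $\theta\ge1$,
$$\Pr[\operatorname{dist}(\theta c_j,\pi\mathbb Z)\le4\kappa]\le\frac{8\kappa(\theta/\pi+1)}{\theta}\le2^{-60}.$$
The probability that this event occurs for at least $n/20$ indices is at most $2^n2^{-3n}$. There are at most $2^n/\kappa$ multiples $\theta$ of $\kappa$ in $[1,2^n]$. So for some $c$, each of them has fewer than $n/20$ such indices.

Round each $c_j$ down to a multiple of $4^{-n}$. This changes $\theta c_j$ by at most $2^{-n}\le\kappa$. Replacing an arbitrary $\theta\in[1,2^n]$ by the nearest multiple of $\kappa$ also changes $\theta c_j$ by at most $\kappa$. Negative $\theta$ follow by symmetry. □

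We fix this vector $c$. The case $\theta=1$ shows that most of its entries exceed $2\kappa$, and hence $c^T\mathbf 1\ge1$.

### 5.2. Balanced splittings

The proof of the next lemma uses Fourier analysis, as has been done for number partitioning [3] and for discrepancy [8].

**Lemma 3.** *Let $|S|\ge n/10$ and let $\mu$ be a probability distribution on $\{-1,1\}^n$. Then at least $2^{n/20}$ vectors $\xi\in\Xi_S$ satisfy*
$$|c^T\xi|\le\gamma,\qquad \sum_v\mu_v e^{\beta v^T\xi}\le e^\tau,\qquad \sum_v\mu_v e^{-\beta v^T\xi}\le e^\tau. \tag{1}$$

*Proof.* Let $g=\sum_v\mu_vv\in[-1,1]^n$. We construct a distribution on $\Xi_S$ that favors small values of $|c^T\xi|$ and $|g^T\xi|$, and show that it has small exponential moments.

*The distribution.* Let $r$ be the least even integer with $r\ge3\ln n$. Let $\theta$ be the sum of two uniform random variables on $[-\Theta/2,\Theta/2]$. Let $\varphi$ be the sum of $r$ uniform random variables on $[-\kappa/r,\kappa/r]$. All these summands are independent. The characteristic functions of $\theta$ and $\varphi$ are
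$$f(s)=\Big(\frac{\sin(\Theta s/2)}{\Theta s/2}\Big)^2,\qquad h(s)=\Big(\frac{\sin(\kappa s/r)}{\kappa s/r}\Big)^r,$$
and both take values in $[0,1]$. Put $\omega(\xi)=f(c^T\xi)\,h(g^T\xi)$ and $Z=\mathbb E_\xi\,\omega(\xi)$, where $\mathbb E_\xi$ is the uniform average over $\Xi_S$. We will see that $Z>0$. Let $\nu$ be the distribution on $\Xi_S$ proportional to $\omega$.

*Exponential moments.* Write $\psi_j=\theta c_j+\varphi g_j$. For $t\in[-\beta,\beta]^n$ we have
$$\mathbb E_\xi\big[\omega(\xi)e^{t^T\xi}\big]=\mathbb E_{\theta,\varphi}\prod_{j\in S}\cosh(t_j+\mathrm i\psi_j). \tag{2}$$
The identity $|\cosh(t_j+\mathrm i\psi_j)|^2=\cos^2\psi_j+\sinh^2t_j$ shows that
$$|\cosh(t_j+\mathrm i\psi_j)|\le e^{3\beta^2}\max\{|\cos\psi_j|,\tfrac12\}. \tag{3}$$

If $|\theta|\le1$, then $|\psi_j|\le1+\kappa<\pi/3$, so $\cos\psi_j\ge\frac12$ for all $j$. If $|\theta|>1$, then by Lemma 2 at least $n/20$ indices $j\in S$ have $\operatorname{dist}(\psi_j,\pi\mathbb Z)\ge\kappa$. In this case
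$$\prod_{j\in S}\max\{|\cos\psi_j|,\tfrac12\}\le(\cos\kappa)^{n/20}=\Theta^{-2}. \tag{4}$$

Let $M$ be the contribution of the event $|\theta|\le1$ to $\mathbb E_{\theta,\varphi}\prod_{j\in S}\cos\psi_j$. The product is positive on this event, and it is at least $\frac12$ when $|\theta|,|\varphi|\le1/n$. The densities of $\theta$ and $\varphi$ are symmetric and unimodal, with supports in $[-\Theta,\Theta]$ and $[-1,1]$. Hence $\Pr[|\theta|\le1/n]\ge1/(n\Theta)$ and $\Pr[|\varphi|\le1/n]\ge1/n$. This gives $M\ge1/(2n^2\Theta)$.

From (2) with $t=0$ and from (4) we obtain
$$Z\ge M-\Theta^{-2}\ge\frac1{3n^2\Theta}. \tag{5}$$
The ratio $\Theta^{-2}/M$ is exponentially small. So (2), (3) and (4) imply, for all $t\in[-\beta,\beta]^n$,
$$\mathbb E_\nu\, e^{t^T\xi}\le e^{3\beta^2n}\,\frac{M+\Theta^{-2}}{M-\Theta^{-2}}\le1+4\beta^2n. \tag{6}$$

*Three unlikely events.* First, $f(s)\le4/(\Theta s)^2$ and (5) give
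$$\nu\big(|c^T\xi|>\gamma\big)\le\frac{12n^2}{\Theta\gamma^2}=12n^2\Theta^{-1/3}.$$

Second, the estimate (4) also holds with $\varphi=0$. Therefore
$$\mathbb E_\xi f(c^T\xi)=\mathbb E_\theta\prod_{j\in S}\cos(\theta c_j)\le\Pr[|\theta|\le1]+\Theta^{-2}\le\frac3\Theta .$$
Since $h(s)\le e^{-r}\le n^{-3}$ for $|s|\ge er/\kappa$, it follows that
$$\nu\big(|g^T\xi|>er/\kappa\big)\le\frac{3}{n^3\Theta Z}\le\frac9n.$$

Third, let $H(\xi)=\sum_v\mu_v(\cosh(\beta v^T\xi)-1)$. This function is nonnegative, and $\mathbb E_\nu H\le4\beta^2n$ by (6). Thus $\nu(H>16\beta^2n)\le\frac14$.

With $\nu$-probability at least $\frac12$, none of the three events occurs. For such a $\xi$, the inequality $e^s\le1+s+2(\cosh s-1)$ and the bound $er\le\beta n$ yield
$$\sum_v\mu_ve^{\pm\beta v^T\xi}\le1+\beta|g^T\xi|+2H(\xi)\le1+\frac{\beta^2n}{\kappa}+32\beta^2n\le e^\tau .$$
So $\xi$ satisfies (1). By (5), every single vector has $\nu$-probability at most $3n^2\Theta\,2^{-n/10}$. The number of vectors satisfying (1) is therefore at least $2^{n/10}/(6n^2\Theta)\ge2^{n/20}$. □

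## 6. The lower bound

The objective is $c$, which corresponds to the integral vector $4^nc$ in 0/1 coordinates. The initial vertex is $-\mathbf 1$.

### 6.1. Levels and admissible points

Let $N=\lfloor(\ln n)/\tau\rfloor$. This number has order $n/\log n$. Since $\gamma$ is exponentially small, we have
$$6\gamma\le4^{-N}. \tag{7}$$Let $x\in\{-1,1\}^n$ satisfy $c^Tx\le\gamma$. The *level* of $x$ is the least $\ell\in\{0,\dots,N-1\}$ with $c^Tx\le-4^{-\ell}$. If there is no such $\ell$, the level is $N$. Points of higher level have larger objective values, and $-\mathbf 1$ has level 0.

The oracle keeps a set $W\subseteq\{-1,1\}^n$ of *conceded* points. Each $v\in W$ has a *date* $d(v)$, which is a nonnegative integer. The set $W$ always contains $-\mathbf 1$, with date 0. For $0\le\ell\le N$ and $x\in\mathbb R^n$, define
$$\Psi_\ell(x)=\sum_{v\in W,\ d(v)<\ell}\exp\Big(\beta\big(v^Tx-(3/4)^{\ell-d(v)}n\big)\Big),\qquad B_\ell=n^{10}e^{-4\tau\ell}.$$
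The potential $\Psi_\ell$ is large near the conceded points. Sums of exponentials are a standard tool in balancing games [18].

Observe that $\Psi_\ell(x)$ is nondecreasing in $\ell$, that $B_\ell$ is decreasing in $\ell$, and that $n^6\le B_\ell\le n^{10}$. A point $x\in\{-1,1\}^n$ is *admissible* if $c^Tx\le\gamma$ and $\Psi_\ell(x)\le B_\ell$, where $\ell$ is the level of $x$.

The next lemma says that the cones at conceded points are generated by points of low level, even after exponentially many deletions.

**Lemma 4.** *Let $k\ge0$ and $2k+3\le N$. Suppose that $|W|\le n^3$, and that every point of $W$ is admissible and has level and date at most $2k$. Let $D$ be a set of at most $n2^{n/40}$ points outside $W$. Let $X$ be the set of admissible points outside $D$, and let $X'$ consist of the points of $X$ of level at most $2k+2$. Then $C(u,X)=C(u,X')$ for all $u\in W$.*

*Proof.* Let $u\in W$ have level $j$, and let $w\in X$ have level $\ell\ge2k+3$. It suffices to find $p,q\in X'$ with $p+q=u+w$, because then $w-u=(p-u)+(q-u)$.

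First we show that $u$ and $w$ are far apart. The sum $\Psi_\ell(w)$ has a term for $u$, and $\ell-d(u)\ge3$. This term is at most $B_\ell\le n^{10}=e^{\beta n/4}$. Hence
$$u^Tw\le\frac n4+\Big(\frac34\Big)^3n=\frac{43}{64}\,n.$$
The set $S$ of coordinates in which $u$ and $w$ differ thus has size at least $21n/128\ge n/10$.

Next we bound the potential at the midpoint $z=(u+w)/2$. For $v\in W$ with $d(v)\le j$, put
$$\alpha_v=\exp\Big(\beta\big(v^Tu-(3/4)^{j-d(v)}n\big)\Big),\qquad \alpha'_v=\exp\Big(\beta\big(v^Tw-(3/4)^{j+3-d(v)}n\big)\Big).$$
Since $\frac34\ge\frac12\big(1+(\frac34)^3\big)$, the term of $v$ in $\Psi_{j+1}(z)$ is at most $\sqrt{\alpha_v\alpha'_v}$.

If $d(v)=j$, then $\alpha_v\le1$. Therefore
$$\sum_v\alpha_v\le\Psi_j(u)+n^3\le B_j(1+n^{-3})\le B_je^{2\tau}.$$
Since $\ell\ge j+3$, we also have
$$\sum_v\alpha'_v\le\Psi_{j+3}(w)\le\Psi_\ell(w)\le B_\ell\le B_{j+3}.$$
Now $B_jB_{j+3}=B_{j+1}^2e^{-4\tau}$, so the Cauchy–Schwarz inequality gives
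$$\Psi_{j+1}(z)\le B_{j+1}e^{-\tau}. \tag{8}$$

Let $\mu_v$ be the term of $v$ in $\Psi_{j+1}(z)$ divided by $\Psi_{j+1}(z)$. The sum is nonempty because $-\mathbf 1$ has date 0. Apply Lemma 3 to $S$ and $\mu$. For every $\xi\in\Xi_S$ satisfying (1), we get from (8) that
$$\Psi_{j+1}(z\pm\xi)=\Psi_{j+1}(z)\sum_v\mu_ve^{\pm\beta v^T\xi}\le B_{j+1},$$
and from (7) that
$$c^T(z\pm\xi)\le\frac{-4^{-j}+\gamma}{2}+\gamma\le-4^{-(j+1)}.$$
The two points $z\pm\xi$ therefore have level at most $j+1\le2k+1$. They are admissible, by the monotonicity of the potentials and of their bounds.

There are at least $2^{n/20}$ choices for $\xi$, and each point of $D$ rules out at most two of them. Since $2|D|<2^{n/20}$, some choice gives $z+\xi,\ z-\xi\in X'$. □

### 6.2. The resisting oracle

Let $m=\lfloor n/40\rfloor$ and $K=\lfloor(N-1)/2\rfloor$. The oracle runs through phases $k=0,\dots,K-1$, each consisting of $m$ calls. Besides $W$, it keeps a set $D$ of *deleted* points. Initially $W=\{-\mathbf 1\}$ and $D=\emptyset$. At any time, the *pool* $X$ is the set of admissible points outside $D$.

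The $t$-th call $(\bar x,x^*)$ of a phase, $1\le t\le m$, is answered by the first of the following rules that applies.

1. If $\bar x\notin W$, add $\bar x$ to $D$ and report that $\bar x\notin P$.
2. If there is a set $E\subseteq X\setminus W$ with $|E|\le2^{m-t}$ and $x^*\notin C(\bar x,X\setminus E)$, add $E$ to $D$. Return an inequality that is valid for the new pool, tight at $\bar x$ and violated by $x^*$.
3. Otherwise report that there is no primal cutting plane. We say that the call is *confirmed*.

In rule 2 the inequality is chosen with polynomial encoding length, as in Section 2.

At the end of phase $k$ the oracle justifies its confirmations. For each confirmed call $(\bar x,x^*)$ of the phase, it chooses a set $A$ of at most $n$ points of the pool, all of level at most $2k+2$, such that $x^*\in C(\bar x,A\cup\{\bar x\})$. It then adds all these sets to $W$. The new members receive the date $2k+2$.

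**Lemma 5.** *The sets $A$ exist and the pool never grows. Throughout the process $W\subseteq X$, $|W|\le n^3$ and $|D|\le n2^{n/40}$. After $k$ phases, every point of $W$ has level and date at most $2k$.*

*Proof.* A phase deletes fewer than $2^m$ points and concedes at most $mn$. Since $K\le n$, this gives the two size bounds. Enlarging $W$ can only increase the potentials, so the pool never grows.

We prove the remaining claims by induction on $k$. They hold initially, because $-\mathbf 1$ has level 0 and $\Psi_0=0$.

During phase $k$ the set $W$ is fixed, so the pool changes only by deletions outside $W$. Suppose that the $t$-th call $(\bar x,x^*)$ is confirmed. The later calls of the phase delete at most
$$\sum_{s=t+1}^m2^{m-s}<2^{m-t}$$
points. Rule 2 did not apply to the $t$-th call. Hence $x^*\in C(\bar x,X)$ still holds after the last call of the phase.

Since $2k+3\le2K+1\le N$, Lemma 4 applies. It shows that this cone is generated by points of the pool of level at most $2k+2$. Carathéodory's theorem for cones provides the set $A$.

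Finally, points with date $2k+2$ do not occur in $\Psi_\ell$ for $\ell\le2k+2$. Conceding them does not affect admissibility at these levels. So all old and new members of $W$ stay in the pool. □

### 6.3. Two indistinguishable polytopes

*Proof of Theorem 1(b) and Theorem 2.* Suppose that a deterministic algorithm always stops after at most $Km$ calls. Run it against the oracle of Section 6.2 for at most $Km$ calls. If it stops earlier, complete the $K$ phases with arbitrary new calls. Let $W$, $D$ and $X$ be the final sets.

Every point of $W$ has level at most $2K\le N-1$. By (7),
$$c^Tx<-\gamma\qquad\text{for all }x\in\operatorname{conv}W. \tag{9}$$

Apply Lemma 3 with $S=\{1,\dots,n\}$ and the uniform distribution on $W$. Since $2|D|<2^{n/20}$, some $\xi\in\{-1,1\}^n$ satisfies (1) and has $\xi,-\xi\notin D$. Both $\xi$ and $-\xi$ have level $N$, and
$$\Psi_N(\pm\xi)\le\sum_{v\in W}e^{\pm\beta v^T\xi}\le n^3e^\tau\le B_N .$$
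Thus both belong to $X$. Define
$$P_1=\operatorname{conv}W,\qquad P_2=\operatorname{conv}\big(W\cup\{\xi,-\xi\}\big).$$

Every answer of the oracle is correct for both polytopes.

- A point rejected by rule 1 lies in $D$, so it belongs to neither polytope.
- An inequality returned by rule 2 is tight at a point $\bar x\in W$. It is valid for the final pool, which contains the vertices of both polytopes.
- A confirmed call has $\bar x\in W$ and $x^*\in C(\bar x,W)$.

The answers can therefore be extended to primal separation oracles for $P_1$ and for $P_2$. On both instances the algorithm stops within this run, and it gives the same output.

By (9) and $|c^T\xi|\le\gamma$, no point is optimal for both $P_1$ and $P_2$. Moreover, the center $0$ of the cube lies in $P_2$ but, by (9), not in $P_1$. So the algorithm neither optimizes $c^Tx$ nor decides membership of the center correctly on both instances. Since $Km=\Omega(n^2/\log n)$, both lower bounds follow. □

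Two questions remain open. The bounds in Theorem 1 differ by a factor of $\log^2n$. Also, the polytopes $P_1$ and $P_2$ depend on the calls that the algorithm makes, so the proof does not apply to randomized algorithms. We do not know whether these can optimize with $O(n^{2-\varepsilon})$ primal separation calls for some $\varepsilon>0$.
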